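# Exact gradients for time-invariant linear predictive control in O(Np(p + log n) + n²) operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work studies the effort needed to evaluate the gradient in predictive control with a linear, time-invariant plant and time-invariant quadratic stage costs. For $n$ states, $p\le n$ inputs and horizon $N$, Kögel and Findeisen (2011) need $O(Nnp)$ operations and $O(Nnp)$ stored constants. For $Np\ge n$ we reduce this, in exact arithmetic, to $O(Np(p+\log(2n/p))+n^2)$ operations and $O(n^2)$ stored constants, without increasing the order of the offline effort. The plant may be unstable and the terminal weight is arbitrary. If all states are reachable in $N$ steps, then for almost every terminal weight no straight-line program avoids the term $n^2$. We also bound the rounding error of a variant whose effort contains $\log N$ and whose memory grows with $N$. With correctly rounded offline data, its normwise error factor is polynomial in $Np$ and independent of the plant.

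*Keywords:* Model predictive control, Fast Gradient method, Computational complexity, Displacement rank, Online optimization.

## 1. INTRODUCTION

Model predictive control (MPC) handles constraints by solving an optimal control problem at every sampling instant. For a linear plant with input bounds and a quadratic cost, this is a quadratic program. Its solution can be tabulated offline for small plants, see Bemporad et al. (2002). Larger plants call for online optimization, and then the dependence of the effort on the number of states $n$, the number of inputs $p$ and the horizon $N$ is decisive.

Several classes of online methods use the structure of the problem. Rao et al. (1998) treat interior point methods and Ferreau et al. (2008) active set methods. Axehill (2015) merges consecutive stages into blocks, and Yang et al. (2025) accelerate the Riccati recursion by a canonical form. Richter et al. (2009) apply the Fast Gradient method of Nesterov (1983), in which the gradient is the expensive part of each iteration.

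Backward-propagation delivers the gradient in $O(Nn^2)$ operations, see Bertsekas (1995). Kögel and Findeisen (2011) lower this to $O(Nnp)$, which is the best bound we know in the literature for general plants and weights. McInerney et al. (2020) show that the Hessian is block Toeplitz for stable or prestabilized plants with a matching terminal weight. In that case the fast Fourier transform (FFT) applies. Venkat et al. (2024) apply the FFT to the input-output map, which for a state weight of full rank still costs at least of order $Nnp$.

We show that for all time-invariant plants and stage weights with $p\le n\le Np$, and for every terminal weight, the exact gradient needs only

$$O\big(Np\,(p+\log(2n/p))+n^2\big)$$

operations and $O(n^2)$ precomputed constants. The reason is that, in the Fourier basis, the Hessian is determined by one principal submatrix of order at most $2n$ and by two matrices of displacement rank $O(p)$.

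Among straight-line programs, this effort has the optimal worst case order whenever $n^2$ is the dominating term. For bounded $p$, and for bounded $n/p$, we identify the optimal order with that of a basic linear algebra task. We also show that $Nnp$ is the optimal order if the weights may vary along the horizon, so time invariance is needed for any improvement.

Section 2 fixes the setting. Section 3 contains the structure theorem and the algorithm. Section 4 treats memory, lower bounds and rounding errors, and Section 5 gives an example. The longer proofs are collected in Appendix A.

## 2. PROBLEM STATEMENT

Given the measured state $\mathbf x\in\mathbb R^n$ and inputs $\mathbf v_0,\dots,\mathbf v_{N-1}\in\mathbb R^p$, the predicted states are

$$\mathbf z_{i+1}=A\mathbf z_i+B\mathbf v_i,\qquad \mathbf z_0=\mathbf x. \tag{1}$$

We stack the inputs into $\mathbf v\in\mathbb R^M$, where $M=Np$. The controller minimizes

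$$J(\mathbf v)=\sum_{i=0}^{N-1}\Big(\tfrac12\mathbf z_i^TQ\mathbf z_i+\mathbf v_i^TS\mathbf z_i+\tfrac12\mathbf v_i^TR\mathbf v_i\Big)+\tfrac12\mathbf z_N^TP\mathbf z_N \tag{2}$$

over a box. The weights $Q,R,P$ are symmetric.

We call the data *admissible* if they meet the assumptions of Kögel and Findeisen (2011): $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, $R>0$, $0\ne P\ge0$, and $\begin{pmatrix}Q&S^T\\S&cR\end{pmatrix}\ge0$ for some $c<1$. Our upper bounds need only the symmetry of the weights. Our worst case lower bounds are attained by admissible data.

Eliminating the states gives

$$J(\mathbf v)=\tfrac12\mathbf v^TH\mathbf v+\mathbf v^TF\mathbf x+\tfrac12\mathbf x^TY_0\mathbf x,\qquad \nabla J(\mathbf v)=H\mathbf v+F\mathbf x. \tag{3}$$

The final state is $\mathbf z_N=A^N\mathbf x+\Gamma\mathbf v$, where $\Gamma$ has the block columns $\Gamma_j=A^{N-1-j}B$. One iteration of the Fast Gradient method consists of one gradient and $O(Np)$ further operations for saturation and extrapolation.

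Let us state the result that we improve. Set $Y_N=P$ and

$$Y_i=A^TY_{i+1}A+Q,\qquad T_i=B^TY_{i+1}A+S,\qquad V_i=B^TY_{i+1}B+R. \tag{4}$$

Kögel and Findeisen (2011, Theorem 1 and Corollary 2) show that $\partial J/\partial\mathbf v_i=V_i\mathbf v_i+T_i\mathbf z_i+W_i$, where $W_i$ depends only on later inputs. Hence the blocks of $H=H^T$ and $F$ are

$$H_{ii}=V_i,\qquad H_{ij}=T_iA^{i-1-j}B\quad(i>j),\qquad F_i=T_iA^i. \tag{5}$$

For $p\le n$, and in coordinates in which $A$ has $O(n)$ nonzero entries, they evaluate (4) in $O(Nn^2p)$ operations and then each gradient in $O(Nnp)$ operations.

The case of interest is $p\le n\le Np$. For $p>n$ backward-propagation costs $O(Np^2)$, and for $n>Np$ the dense evaluation of (3) costs $O(n^2)$. We write

$$d=\lceil n/p\rceil .$$

Effort means the number of real arithmetic operations. Roots of unity are given constants, and offline we also allow comparisons and square roots. Block indices start at $0$, logarithms have base $2$, and $\|\cdot\|$ is the Euclidean or spectral norm.

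## 3. GRADIENT DETERMINATION

Let $\zeta=e^{2\pi\mathrm i/N}$, and let $\Phi$ be the unitary block Fourier matrix

$$(\Phi\mathbf v)_k=N^{-1/2}\sum_{j=0}^{N-1}\zeta^{-jk}\mathbf v_j .$$

A scalar transform of any length $N$ costs $O(N\log 2N)$, see Cooley and Tukey (1965); Bluestein (1970). Put

$$\hat H=\Phi H\Phi^*,\qquad \hat F=\Phi F,\qquad \hat\Gamma=\Gamma\Phi^*.$$

With $\Lambda=\operatorname{diag}(\zeta^kI_p)_{k=0}^{N-1}$, the *displacement* of an $M\times M$ matrix $X$ is

$$\mathcal D(X)=\Lambda^*X\Lambda-X .$$

Matrices whose displacement has small rank allow fast products, see Kailath et al. (1979). The rank of $\mathcal D(\hat H)$, however, is in general of order $n$. The next theorem shows that interpolation at a few Fourier coordinates reduces it to $O(p)$.

**Theorem 1. (Structure of gradient)** Let $A,B,S$ be arbitrary, let $Q,R,P$ be symmetric and let $N\ge1$. There are a set $\mathcal I$ of at most $2n$ scalar indices and a matrix $\Pi\in\mathbb C^{M\times M}$, whose rows outside $\mathcal I$ vanish, such that with $K=\hat H-\Pi^*\hat H\Pi$

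$$\hat\Gamma=\hat\Gamma\Pi,\qquad \hat F=\Pi^*\hat F,\qquad \operatorname{rank}\mathcal D(\Pi)\le p,\qquad \operatorname{rank}\mathcal D(K)\le 6p. \tag{6}$$

In particular,

$$\nabla J(\mathbf v)=\Phi^*\Big[K\Phi\mathbf v+\Pi^*\big(\hat H_{\mathcal I}\,\Pi\Phi\mathbf v+\hat F_{\mathcal I}\,\mathbf x\big)\Big]. \tag{7}$$

Here $\hat H_{\mathcal I}$ keeps the entries of $\hat H$ in $\mathcal I\times\mathcal I$, $\hat F_{\mathcal I}$ keeps the rows of $\hat F$ in $\mathcal I$, and all other entries are zero. Moreover, $\mathcal I$ can be chosen such that all entries of $\Pi$ have modulus at most $2$.

The proof is given in Appendix A.1. To evaluate (7) we use the classical product formula for Cauchy-like matrices, cf. Gohberg et al. (1995); Pan (2001). We include its proof because the norms of the factors are needed later.

**Lemma 2. (Cauchy-like product)** Let $\mathcal D(X)=G_1G_2^*$, where $G_1,G_2$ have $\rho\le6p$ columns and $G_2^*G_2=I$. Then

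$$X=X_D+\bar G_1(\Sigma\otimes I_\rho)\bar G_2^* . \tag{8}$$

Here $X_D$ is the block diagonal part of $X$, and $\bar G_a$ is block diagonal with the $p\times\rho$ block rows of $G_a$ as blocks. The matrix $\Sigma$ is circulant, with $\Sigma_{kk}=0$ and $\Sigma_{kl}=(\zeta^{l-k}-1)^{-1}$ for $k\neq l$. The factors satisfy

$$\|X_D\|\le\|X\|,\qquad \|\bar G_1\|\le2\|X\|,\qquad \|\bar G_2\|\le1,\qquad \|\Sigma\|\le N/2 .$$

Given these factors, a product with $X$ or $X^*$ costs $O(Np(p+\log2N))$.

**Proof.** Block $(k,l)$ of $\mathcal D(X)$ is $(\zeta^{l-k}-1)X_{kl}$, which gives (8). The first three norm bounds hold because the norm of a submatrix does not exceed that of the matrix, and $\|G_1\|=\|\mathcal D(X)\|\le2\|X\|$.

The eigenvalues of $\Sigma$ are $\sigma_j=\sum_{t=1}^{N-1}\zeta^{tj}/(\zeta^t-1)$ for $j=1,\dots,N$. Pairing $t$ with $N-t$ yields $\sigma_1=(N-1)/2$. Also $\sigma_{j+1}-\sigma_j=\sum_{t=1}^{N-1}\zeta^{tj}=-1$ for $1\le j<N$. So $|\sigma_j|\le N/2$.

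The block diagonal factors cost $O(Np^2)$. The factor $\Sigma\otimes I_\rho$ needs $2\rho$ scalar transforms and a diagonal scaling. □

Thus (7) costs $O(Np(p+\log2N)+n^2)$. To remove $N$ from the logarithm and from the static memory, we merge stages into blocks, as in the partial condensing of Axehill (2015). We apply Theorem 1 inside the blocks and backward-propagation between them.

Split the horizon into $\tau=\lceil N/d^2\rceil$ consecutive blocks of lengths $\ell_0,\dots,\ell_{\tau-1}$. All have length $d^2$, except that the last may be shorter. Let $\mathbf w_t$ collect the inputs of block $t$. Let $H^{(t)},F^{(t)},\Gamma^{(t)},Y^{(t)}$ be the matrices $H,F,\Gamma,Y_0$ for horizon $\ell_t$ and terminal weight zero. At most two different sets of such matrices occur.

---
**Algorithm 1** Gradient determination

**Require:** $\mathbf x$, $\mathbf v$, and the data of Theorem 1 and Lemma 2 for each block length

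1: Set $\xi_0=\mathbf x$
2: For $t=0,\dots,\tau-1$ compute $\xi_{t+1}=A^{\ell_t}\xi_t+\Gamma^{(t)}\mathbf w_t$
3: Set $\lambda_\tau=P\xi_\tau$
4: For $t=\tau-1,\dots,1$ compute $\lambda_t=(A^{\ell_t})^T\lambda_{t+1}+Y^{(t)}\xi_t+(F^{(t)})^T\mathbf w_t$
5: For $t=0,\dots,\tau-1$ compute $\mathbf g_t=H^{(t)}\mathbf w_t+F^{(t)}\xi_t+(\Gamma^{(t)})^T\lambda_{t+1}$
6: **return** $(\mathbf g_0^T,\dots,\mathbf g_{\tau-1}^T)^T$

---

**Theorem 3. (Effort to determine gradient)** Let $p\le n\le Np$, let $A,B,S$ be arbitrary and let $Q,R,P$ be symmetric. In exact arithmetic, Algorithm 1 returns $\nabla J(\mathbf v)$ in

$$O\big(Np\,(p+\log 2d)+n^2\big) \tag{9}$$

operations. It uses $O(n^2)$ constants that do not depend on $\mathbf x$ or $\mathbf v$. They can be computed offline in $O(\min\{N,d^2\}\,n^2p)$ operations. For box-constraints, (9) also bounds one iteration of the Fast Gradient method.

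**Proof.** Line 2 produces the states at the block boundaries. Applying (3) to each block gives

$$J=\sum_{t=0}^{\tau-1}\Big(\tfrac12\xi_t^TY^{(t)}\xi_t+\mathbf w_t^TF^{(t)}\xi_t+\tfrac12\mathbf w_t^TH^{(t)}\mathbf w_t\Big)+\tfrac12\xi_\tau^TP\xi_\tau .$$

By the chain rule and backward induction, $\lambda_t$ is the gradient with respect to $\xi_t$ of the cost from block $t$ onward. Hence $\mathbf g_t=\partial J/\partial\mathbf w_t$.

Consider a block of length $\ell\le d^2$ and drop the superscript. We obtain $H\mathbf w+F\xi$ from (7). By (6), the other products are

$$\Gamma\mathbf w=\hat\Gamma\,\Pi\Phi\mathbf w,\qquad F^T\mathbf w=\hat F^*\Pi\Phi\mathbf w,\qquad \Gamma^T\lambda=\Phi^*\Pi^*\hat\Gamma^*\lambda .$$

They involve only the columns of $\hat\Gamma$ and the rows of $\hat F$ in $\mathcal I$. So a block needs $O(1)$ products with $\Phi,\Pi,K$ or their adjoints, and $O(1)$ products with dense matrices of size at most $2n\times2n$. By Lemma 2 this costs $O(\ell p(p+\log2d)+n^2)$. Summing over the blocks gives (9), because $\tau n^2\le Np^2+n^2$.

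The constants are counted in Section 4.1 and the offline effort in Appendix A.2. □

Since $p+\log2d=O(n)$ and $n^2\le Nnp$, the order (9) never exceeds $Nnp$. The gain is a factor of order $\min\{n/(p+\log 2d),\,Np/n\}$. It is unbounded whenever both $n/p$ and $Np/n$ grow.

**Remark 4. (Pre-conditioning)** For variables $\tilde{\mathbf v}=\Theta\mathbf v$, the gradient is $\Theta^{-T}\nabla J(\Theta^{-1}\tilde{\mathbf v})$. If $\Theta$ is block diagonal with $p\times p$ blocks, this adds $O(Np^2)$ operations and the storage of $\Theta^{-1}$. So (9) remains valid, even if the blocks vary with the stage.

## 4. MEMORY AND COMPUTATIONAL DEMAND

### 4.1 Memory demand

For each of the at most two block lengths $\ell\le d^2$, the static data are:

- the factors (8) of $K$ and $\Pi$ and the FFT constants, with $O(\ell p^2)$ entries;
- the parts of $\hat H,\hat F,\hat\Gamma$ indexed by $\mathcal I$ and the matrices $A^\ell,Y^{(t)},P$, with $O(n^2)$ entries.

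Since $dp\le2n$, the total is $O(n^2)$ for every horizon. This is the order of the problem data themselves.

The dynamic data are $\mathbf v$, the gradient, the vectors $\xi_t,\lambda_t$ and a workspace for one block. As $\tau n\le2Np$, they occupy $O(Np)$ entries.

### 4.2 Computational effort

We now ask how far any method can go. A *program* is a straight-line sequence of operations $+,-,\times,/$ applied to inputs, earlier results and real constants. The sequence and the constants may depend arbitrarily on the problem data, so offline work is free.

We consider the length of the shortest program for three tasks, each in the worst case over its data:

- $\mathcal C(N,n,p)$ for the map $(\mathbf x,\mathbf v)\mapsto\nabla J(\mathbf v)$ with admissible data;
- $\mathcal M(p,q)$ for multiplying a fixed real $p\times p$ matrix with $q$ vectors;
- $\mathcal T(N,n)$ for multiplying a vector with a fixed real $N\times N$ matrix $(t_{|i-j|})$, where $t_j=0$ for $j>n$, that is, for a symmetric finite impulse response filter.

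Let $\omega$ denote the exponent of matrix multiplication.

**Theorem 5. (Complexity of the gradient)** Let $p\le n\le Np$.

1) Fix $A,B,Q,S,R$ and let $r=\operatorname{rank}\Gamma$. For Lebesgue-almost every symmetric $P$, every program for $\mathbf v\mapsto H\mathbf v$ has length at least $r(r+1)/4$. Moreover,
$$\mathcal C(N,n,p)\ge\max\{Np,\;n(n+1)/4\}.$$
Hence $\mathcal C(N,n,p)=\Theta(n^2)$ if $Np(p+\log2d)\le n^2$.

2) For every $\eta>0$,
$$\mathcal C(N,n,p)=O\big(p^{\omega-2+\eta}(Np+n^2)+Np\log2d\big).$$
There is also an integer $k=k(\eta)$ such that $\mathcal C(N,n,p)=O(Np(p^\eta+\log2d))$ for $N\ge d^2p^k$. The constants depend on $\eta$.

3) If $d$ is bounded, then $\mathcal C(N,n,p)=\Theta(\mathcal M(p,N))$. If $p$ is bounded, then $\mathcal C(N,n,p)=\Theta(n^2+\mathcal T(N,n))$.

4) If $Q$ may depend on the stage, then the worst case length is $\Theta(Nnp)$.

The proof is given in Appendix A.3.

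Parts 1 and 2 determine $\mathcal C$ up to a factor $O(p^{\omega-2+\eta}+\log2d)$, for every horizon $N\ge n/p$. With the bound $\omega\le9/4$ from the preprint OpenAI (2026a), this factor is $O(p^{1/4+\eta}+\log2d)$. Part 3 is stated in terms of $\mathcal T$ because the FFT count need not be optimal in this model, see OpenAI (2026b). None of our proofs uses these two preprints.

### 4.3 Rounding errors

The method of Kögel and Findeisen (2011) makes $A$ sparse by passing to a Jordan basis, which can be arbitrarily ill-conditioned. Formula (7) needs no such basis online, and its error can be bounded uniformly over all plants.

**Theorem 6. (Rounding error)** Let $p\le n\le Np$, and choose $\Pi$ in Theorem 1 with entries of modulus at most $2$. Evaluate (7) on the whole horizon by means of Lemma 2. Assume standard floating point arithmetic with unit roundoff $\varepsilon$, no overflow or underflow, and stored constants that are the rounded exact values. There is an absolute constant $c$ such that, if $c\,\varepsilon(Np)^6\le1$, the computed vector $\tilde{\mathbf g}$ satisfies

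$$\|\tilde{\mathbf g}-\nabla J(\mathbf v)\|\le c\,\varepsilon\,(Np)^6\big(\|H\|\|\mathbf v\|+\|F\|\|\mathbf x\|\big).$$

The proof is given in Appendix A.4. The exponent is crude, but it shows that $O(\log Np)$ guard bits suffice, whatever the eigenvalues and eigenvectors of $A$ are.

This variant needs $O(Np(p+\log2N)+n^2)$ operations and $O(Np^2+n^2)$ constants. We do not claim the error bound for Algorithm 1 with several blocks, or for the offline computation.

### 4.4 Comparison with other methods

Table 1. Orders of the demand for $p\le n\le Np$.

| Method | Effort per gradient | Static memory |
|---|---|---|
| Dense evaluation of (3) | $N^2p^2$ | $N^2p^2$ |
| Backward-propagation | $Nn^2$ | $n^2$ |
| FFT of the input-to-state map | $Nn(p+\log2N)$ | $Nnp$ |
| Kögel and Findeisen (2011) | $Nnp$ | $Nnp$ |
| Algorithm 1 | $Np(p+\log2d)+n^2$ | $n^2$ |

Table 1 lists methods that apply to all data. Known tools give more in two special cases.

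First, let $P$ solve the Lyapunov or the Riccati equation. Then $A^TPA+Q-P$ has rank at most $p$, so $\operatorname{rank}\mathcal D(\hat H)\le3p$ by (A.1). Lemma 2 alone then gives $H\mathbf v$ in $O(Np(p+\log2N))$ operations, without the term $n^2$. This is why part 1 of Theorem 5 must exclude a null set.

Second, suppose that $Y=A^TYA+Q$ has a symmetric solution. Then $H-\Gamma^T(P-Y)\Gamma$ is block Toeplitz. One could combine this with a canonical form of $A$ and fast polynomial algorithms for $\Gamma$, see Pan (2001); De Sa et al. (2018), to approach (9) up to logarithmic factors. We know of no work that does so. That route depends on the solvability and conditioning of the equation for $Y$, whereas Theorems 1, 3 and 6 do not.

## 5. EXAMPLE

We extend the example of Kögel and Findeisen (2011) from five to $\nu\ge2$ unit masses. They are joined to each other and to two walls by unit springs, and forces act on the outer masses. So $n=2\nu$ and $p=2$. We use a zero-order hold with period $0.2$, the weights $Q=I$, $R=I$, $S=0$, and a terminal weight $P>0$.

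All eigenvalues of $A$ have modulus one. If $Y=A^TYA+I$ had a solution, an eigenvector $\mathbf y$ would give $\mathbf y^*\mathbf y=0$. So the second approach of Section 4.4 is not available.

The natural frequencies are distinct and lie in $(0,2)$, and every mode moves the first mass. The sampled eigenvalues are therefore distinct and different from $1$, and the sampled plant is controllable. Thus $\operatorname{rank}\Gamma=n$ for $N\ge n$. Table 2 shows the resulting orders. Its last row follows as in part 1 of Theorem 5, since all diagonal entries of $H$ exceed $1$.

Table 2. Chain of masses: order of the effort per gradient.

| Horizon $N$ | $n$ | $n^{3/2}$ | $n^2$ | $n^3$ |
|---|---|---|---|---|
| Kögel and Findeisen (2011) | $n^2$ | $n^{5/2}$ | $n^3$ | $n^4$ |
| Algorithm 1 | $n^2$ | $n^2$ | $n^2\log n$ | $n^3\log n$ |
| Lower bound, almost every $P$ | $n^2$ | $n^2$ | $n^2$ | $n^3$ |

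These are operation counts, and we report no timings. One evaluation of (7) uses up to $18p$ complex scalar transforms, so a gain should be expected only for large plants and long horizons.

## 6. CONCLUSIONS

For time-invariant plants and stage weights with $p\le n\le Np$, the exact gradient costs $O(p^2+p\log(2n/p))$ operations per stage plus $O(n^2)$. The static memory and the offline effort have bounds that do not depend on the horizon. The term $n^2$ is necessary in the worst case, and for stage-dependent weights the earlier order $Nnp$ is optimal.

Two questions remain open. One is the exact order for long horizons when $p$ and $n/p$ both grow. The other is whether a plant-independent error bound can be combined with $O(n^2)$ static memory.

## REFERENCES

Axehill, D. (2015). Controlling the level of sparsity in MPC. *Systems & Control Letters*, 76, 1–7.

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1), 3–20.

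Bertsekas, D.P. (1995). *Nonlinear Programming*. Athena Scientific.

Bluestein, L. (1970). A linear filtering approach to the computation of discrete Fourier transform. *IEEE Transactions on Audio and Electroacoustics*, 18(4), 451–455.

Bosch, A.J. (1986). The factorization of a square matrix into two symmetric matrices. *American Mathematical Monthly*, 93(6), 462–464.

Bürgisser, P., Clausen, M., and Shokrollahi, M.A. (1997). *Algebraic Complexity Theory*. Springer.

Cooley, J.W. and Tukey, J.W. (1965). An algorithm for the machine calculation of complex Fourier series. *Mathematics of Computation*, 19, 297–301.

De Sa, C., Gu, A., Puttagunta, R., Ré, C., and Rudra, A. (2018). A two-pronged progress in structured dense matrix vector multiplication. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1611.01569.

Ferreau, H.J., Bock, H.G., and Diehl, M. (2008). An online active set strategy to overcome the limitations of explicit MPC. *International Journal of Robust and Nonlinear Control*, 18, 816–830.

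Gohberg, I., Kailath, T., and Olshevsky, V. (1995). Fast Gaussian elimination with partial pivoting for matrices with displacement structure. *Mathematics of Computation*, 64, 1557–1576.

Gu, M. and Eisenstat, S.C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4), 848–869.

Higham, N.J. (2002). *Accuracy and Stability of Numerical Algorithms*. SIAM, 2nd edition.

Kailath, T., Kung, S.Y., and Morf, M. (1979). Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68, 395–407.

Kögel, M. and Findeisen, R. (2011). A Fast Gradient method for embedded linear predictive control. In *Proceedings of the 18th IFAC World Congress*, Milano.

Lotti, G. and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 171–185.

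McInerney, I., Kerrigan, E.C., and Constantinides, G.A. (2020). Horizon-independent preconditioner design for linear predictive control. arXiv:2010.08572.

Morf, M., Sidhu, G.S., and Kailath, T. (1974). Some new algorithms for recursive estimation in constant, linear, discrete-time systems. *IEEE Transactions on Automatic Control*, 19(4), 315–323.

Nesterov, Y. (1983). A method for solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2), 372–376.

OpenAI (2026a). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

OpenAI (2026b). An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math.

Pan, V.Y. (2001). *Structured Matrices and Polynomials: Unified Superfast Algorithms*. Birkhäuser.

Rao, C., Wright, S., and Rawlings, J. (1998). Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99, 723–757.

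Richter, S., Jones, C.N., and Morari, M. (2009). Real-time input-constrained MPC using fast gradient methods. In *48th IEEE Conference on Decision and Control*, 7387–7393.

Storjohann, A. (2000). *Algorithms for Matrix Canonical Forms*. Ph.D. thesis, ETH Zürich.

Venkat, S., Fernando, M., Henneking, S., and Ghattas, O. (2024). Fast and scalable FFT-based GPU-accelerated algorithms for Hessian actions arising in linear inverse problems governed by autonomous dynamical systems. arXiv:2407.13066.

Yang, S., Ohtsuka, T., and Jones, C.N. (2025). Brunovsky Riccati recursion for linear model predictive control. arXiv:2503.15271.

## Appendix A. PROOFS OF THEOREMS 1, 3, 5 AND 6

### A.1 Proof of Theorem 1

Let $C$ be the cyclic block shift, $(C\mathbf v)_j=\mathbf v_{j+1 \bmod N}$. Then $\Phi C=\Lambda\Phi$. Block column $j$ of $XC$ is block column $j-1$ of $X$, and $(C^TXC)_{ij}=X_{i-1,j-1}$, with indices modulo $N$. Let $e=(I_p,0,\dots,0)^T\in\mathbb R^{M\times p}$.

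*Step 1: Shift identities.* Put $\Delta=A^TPA+Q-P$. From (4),

$$Y_i-Y_{i+1}=(A^T)^{N-1-i}\Delta A^{N-1-i}.$$

Taking such increments is the idea behind the Chandrasekhar recursions, see Morf et al. (1974). For $1\le i\le N-1$ it follows that

$$T_{i-1}-T_i=\Gamma_i^T\Delta A^{N-i},\qquad V_{i-1}-V_i=\Gamma_i^T\Delta\Gamma_i .$$

Inserting this into (5) and using symmetry, we obtain for $1\le i,j\le N-1$

$$H_{i-1,j-1}-H_{ij}=\Gamma_i^T\Delta\Gamma_j,\qquad F_{i-1}A-F_i=\Gamma_i^T\Delta A^N .$$

Also $\Gamma_{j-1}=A\Gamma_j$. Only the block index $0$ is not covered by these relations. So there are matrices $W,W',W''$ with $p$ columns such that

$$C^THC-H=\Gamma^T\Delta\Gamma+eW^T+We^T, \tag{A.1}$$

$$\Gamma C=A\Gamma+W'e^T, \tag{A.2}$$

$$F^T=A^TF^TC-(A^N)^T\Delta\Gamma+W''e^T. \tag{A.3}$$

*Step 2: An almost invariant subspace.* Let $\mathcal G,\mathcal F,\mathcal E$ be the complex row spaces of $\Gamma,F^T,e^T$. Set $\mathcal V=\mathcal G+\mathcal F$ and $m=\dim\mathcal V\le2n$.

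By (A.2), $\mathcal GC\subseteq\mathcal G+\mathcal E$. Since $C$ is invertible, $\dim(\mathcal G+\mathcal E)\le\dim(\mathcal GC)+p$. Hence $\mathcal G+\mathcal E=\mathcal GC+\mathcal W$ for a space $\mathcal W$ of dimension at most $p$.

By (A.3), $\mathcal F\subseteq\mathcal FC+\mathcal G+\mathcal E$. Together these give

$$\mathcal V+\mathcal VC\subseteq\mathcal FC+\mathcal G+\mathcal E=\mathcal VC+\mathcal W .$$

For $\hat{\mathcal V}=\mathcal V\Phi^*$ we have $\hat{\mathcal V}\Lambda=\mathcal VC\Phi^*$. Therefore

$$\dim(\hat{\mathcal V}+\hat{\mathcal V}\Lambda)\le m+p. \tag{A.4}$$

*Step 3: The matrix $\Pi$.* If $m=0$, take $\mathcal I=\emptyset$ and $\Pi=0$. Otherwise, let the rows of $G\in\mathbb C^{m\times M}$ be a basis of $\hat{\mathcal V}$. Choose a set $\mathcal I$ of $m$ columns such that the submatrix $G_{\mathcal I}$ is invertible. Let the rows of $\Pi$ in $\mathcal I$ be those of $E=G_{\mathcal I}^{-1}G$, and let all other rows be zero.

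The columns of $E$ in $\mathcal I$ form the identity. So for $\mathbf y\in\hat{\mathcal V}$, the row vector $\mathbf y\Pi$ lies in $\hat{\mathcal V}$ and agrees with $\mathbf y$ on $\mathcal I$. Restriction to $\mathcal I$ is injective on $\hat{\mathcal V}$, hence $\mathbf y\Pi=\mathbf y$. The rows of $\hat\Gamma$ and of $\hat F^*=F^T\Phi^*$ lie in $\hat{\mathcal V}$. This proves the first two relations in (6).

Now let $D=\Pi\Lambda-\Lambda\Pi$. Because $\Lambda$ is diagonal, the rows of $D$ lie in $\hat{\mathcal V}+\hat{\mathcal V}\Lambda$ and vanish on $\mathcal I$. Restriction to $\mathcal I$ maps this space onto $\mathbb C^m$, so by (A.4) its kernel has dimension at most $p$. Thus $\mathcal D(\Pi)=\Lambda^*D$ has rank at most $p$.

*Step 4: The matrix $K$.* By (A.1),

$$\mathcal D(\hat H)=\hat\Gamma^*\Delta\hat\Gamma+\Omega,\qquad \Omega=\Phi(eW^T+We^T)\Phi^*,\qquad\operatorname{rank}\Omega\le2p .$$

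Substituting $\Pi\Lambda=\Lambda\Pi+D$ first in the left and then in the right factor gives

$$(\Pi\Lambda)^*\hat H(\Pi\Lambda)=\Pi^*\Lambda^*\hat H\Lambda\Pi+\Pi^*\Lambda^*\hat HD+D^*\hat H\Pi\Lambda .$$

Hence $\mathcal D(\Pi^*\hat H\Pi)=\Pi^*\mathcal D(\hat H)\Pi+\Pi^*\Lambda^*\hat HD+D^*\hat H\Pi\Lambda$. We subtract this from $\mathcal D(\hat H)$. The terms containing $\Delta$ cancel, because $\hat\Gamma\Pi=\hat\Gamma$. What remains is

$$\mathcal D(K)=\Omega-\Pi^*\Omega\Pi-\Pi^*\Lambda^*\hat HD-D^*\hat H\Pi\Lambda . \tag{A.5}$$

Its rank is at most $2p+2p+p+p=6p$.

Formula (7) follows from $\hat H=K+\Pi^*\hat H\Pi$ and $\hat F=\Pi^*\hat F$, since the rows of $\Pi$ outside $\mathcal I$ vanish.

*Step 5: Bounded entries.* We use the volume argument of Gu and Eisenstat (1996). By Cramer's rule, $|E_{aj}|$ is the factor by which $|\det G_{\mathcal I}|$ changes when its $a$-th column is replaced by column $j$ of $G$. As long as some $|E_{aj}|>2$, perform this exchange. Each exchange more than doubles the modulus of the determinant, and there are finitely many index sets. So the process ends with all $|E_{aj}|\le2$. □

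### A.2 Offline effort in Theorem 3

The Frobenius normal form of $A$ has at most $2n$ nonzero entries. It can be computed, together with a transformation matrix, in $O(n^3)$ field operations, see Storjohann (2000). We work in these coordinates. They do not affect $H$, $\mathcal V$, $\Pi$ or $K$, and the remaining stored matrices are transformed back in $O(n^3)$ operations.

Consider a block length $\ell\le\min\{N,d^2\}$ and use the notation of A.1 for horizon $\ell$. Since $\log2\ell=O(n)$, a product with $\Phi$ costs $O(\ell np)$. By the result recalled in Section 2, the same holds for products with $H$, $\hat H$ and $F$ once (4) has been evaluated. Each of the following steps costs $O(\ell n^2p)$.

1) Evaluate (4), $A^\ell$ and $\Gamma$. Obtain $F$ from $n$ products, and transform $\Gamma$ and $F$.

2) Obtain $\mathcal I$ and $\Pi$ by Gaussian elimination on the $2n$ rows of $\hat\Gamma$ and $\hat F^*$. Obtain a rank factorization of $D$ by elimination on its at most $2n$ nonzero rows.

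3) Obtain $\hat H_{\mathcal I}$ from at most $2n$ products with $\hat H$.

4) With $\Xi=C^THC-H-\Gamma^T\Delta\Gamma$, we may take $W=\Xi e-\frac12e\,(e^T\Xi e)$. This needs $O(p)$ products with $H$, $\Gamma$, $\Delta$ and $\Gamma^T$. Then (A.5) yields a factorization of $\mathcal D(K)$ with at most $6p$ columns, after $O(p)$ products with $\Phi$, $\hat H$ and $\Pi^*$. Orthonormalizing the right factors of $\mathcal D(K)$ and $\mathcal D(\Pi)$ costs $O(\ell p^3)$.

5) The diagonal blocks of $\Pi$ are known. Those of $\Pi^*\hat H_{\mathcal I}\Pi$ cost $O(n^2p)$ each. For those of $\hat H$, (5) gives $\hat H_{kk}=\ell^{-1}\sum_{|t|<\ell}\zeta^{-kt}h_t$, where
$$h_0=\sum_iV_i,\qquad h_t=h_{-t}^T=\Big(\sum_{i\ge t}T_i\Big)A^{t-1}B\quad(t\ge1).$$
This takes $O(\ell np^2)$ operations and $O(p^2)$ scalar transforms.

There are at most two block lengths, and $n^3\le\min\{N,d^2\}\,n^2p$. This proves the stated bound. □

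### A.3 Proof of Theorem 5

We use the classical parameter count, cf. Bürgisser et al. (1997). Suppose that a program of length $s$ computes a linear map. Differentiate it at a point where no division by zero occurs. The differential of each result is a linear combination of at most two earlier differentials. This has two consequences.

First, at the price of a factor $3$ in length, we may assume that programs use only additions and multiplications by constants. In particular, inputs may be set to zero.

Second, the matrix of the map lies in the image of one of finitely many polynomial maps on $\mathbb R^{2s}$, one for each wiring. So the matrices computable with length at most $s$ form a set of Hausdorff dimension at most $2s$, and the same holds for their submatrices in a fixed position. Such a set is null in every affine space of dimension greater than $2s$.

**1)** We have $H=H|_{P=0}+\Gamma^TP\Gamma$. This maps the symmetric matrices affinely onto a space of dimension $r(r+1)/2$, and preimages of null sets under such a map are null. The first claim follows.

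Let $\mathbf e_i$ be the unit vectors of $\mathbb R^n$, with $\mathbf e_i=0$ for $i>n$. Consider the plant

$$A\mathbf e_i=\mathbf e_{i+p},\qquad B=(\mathbf e_1,\dots,\mathbf e_p). \tag{A.6}$$

Here $A$ is nilpotent and $\operatorname{rank}\Gamma=n$. With $Q=I$, $S=0$, $R=2I$ and $P>0$ the data are admissible, so $\mathcal C\ge n(n+1)/4$.

The rows of $H$ are linearly independent. None is a unit vector, since the diagonal entries exceed $1$. So each of the $Np$ outputs needs an operation of its own. The last claim now follows from Theorem 3.

**2)** Let $q=\lfloor N/d^2\rfloor$ be the number of full blocks. Choose state coordinates in which $A^{d^2}$ is in Frobenius form. Transforming $\mathbf x$ costs $O(n^2)$. Run Algorithm 1 in five passes:

(i) all products $\Gamma^{(t)}\mathbf w_t$;
(ii) the recursion for $\xi_t$;
(iii) all vectors $Y^{(t)}\xi_t+(F^{(t)})^T\mathbf w_t$;
(iv) the recursion for $\lambda_t$;
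(v) all vectors $\mathbf g_t$.

Passes (ii) and (iv) cost $O(n)$ per full block. In the other passes the full blocks are independent of each other and use the same matrices. These are $O(d^2)$ matrices of size $O(p)\times O(p)$ from Lemma 2, and $O(1)$ matrices of size $O(n)\times O(n)$. Together they split into $O(d^2)$ real $p\times p$ matrices, each applied to $q$ vectors at once.

Adding the partial results costs $O(d^2pq)=O(Np)$, and all transforms cost $O(Np\log2d)$. The remaining work for the short block and for line 3 is $O(n^2)$. Hence

$$\mathcal C=O\big(d^2\mathcal M(p,q)+Np\log2d+n^2\big). \tag{A.7}$$

By the definition of $\omega$, $\mathcal M(p,q)=O((q/p+1)\,p^{\omega+\eta})$. With $d^2q\le N$ and $dp\le2n$ this gives the first bound.

Lotti and Romani (1983) show that for every $\eta>0$ there is an integer $k\ge1$ such that a $p\times p$ and a $p\times p^k$ matrix can be multiplied in $O(p^{k+1+\eta})$ operations. If $N\ge d^2p^k$, then $q\ge p^k$, and so $\mathcal M(p,q)=O(qp^{1+\eta})$. In this case also $n^2\le d^2p^2\le Np$. This gives the second bound.

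**3)** *Bounded $d$.* The arguments of part 1 give $\mathcal M(p,N)\ge\max\{Np,\,p^2/2\}$. So (A.7) yields $\mathcal C=O(\mathcal M(p,N))$.

Conversely, take $A=0$, $B=0$, $S=0$, $Q=P=I$ and any $R>0$. These data are admissible, and $H=I_N\otimes R$. Every symmetric matrix differs from some $R>0$ by a multiple of the identity. Every real square matrix is a product of two real symmetric matrices, see Bosch (1986). Thus $\mathcal M(p,N)=O(\mathcal C+Np)=O(\mathcal C)$.

*Bounded $p$, lower bound.* Let $A\mathbf e_i=\mathbf e_{i+1}$ and $B=(\mathbf e_1,0,\dots,0)$. Let $S$ have the first row $(t_1,\dots,t_n)$ and zeros elsewhere. Take $Q=P=I$, and let $R$ be a multiple of $I$ large enough for admissibility. For $\mathbf x=0$, the state holds the last $n$ values of the first input. So the submatrix of $H$ that belongs to this input differs from $(t_{|i-j|})$ only on the diagonal. With part 1 we get $n^2+\mathcal T(N,n)=O(\mathcal C)$.

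*Bounded $p$, upper bound.* Note that $\mathcal T(N,n)\ge N$. If $n=1$ or $N=1$, Theorem 3 gives $\mathcal C=O(N)$, so let $n,N\ge2$. Run the five passes with block length $\lfloor n^2/2\rfloor$ in place of $d^2$. Everything except the Fourier transforms then costs $O(N+n^2)$.

For a block of length $\ell$ put $b=\lceil\sqrt{2\ell}\,\rceil$, so that $b\le\min\{n,N\}$. We reduce a transform of length $\ell$ in three steps, with $O(\ell)$ additional operations.

- Bluestein's method writes it as a cyclic convolution of length $b^2\ge2\ell$ with a fixed kernel. This needs two transforms of length $b^2$.
- The Cooley–Tukey step splits each of these into two rounds of $b$ transforms of length $b$.
- With $\theta=e^{\pi\mathrm i/b}$ we have $e^{-2\pi\mathrm ijk/b}=\theta^{-j^2}\theta^{(j-k)^2}\theta^{-k^2}$. So a transform of length $b$ is, up to diagonal scalings, a product with a complex symmetric Toeplitz matrix. This amounts to four real products of the same kind.

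Over all blocks we obtain $O(1)$ rounds. Each consists of $O(N/b)$ independent products with one real symmetric $b\times b$ Toeplitz matrix.

Extend this matrix by zero diagonals to order $N$, and place the vectors side by side, separated by $b$ zeros. One product of order $N$ then performs $\lfloor(N+b)/(2b)\rfloor\ge N/(4b)$ of the small products. Since $b\le n$, each round costs $O(\mathcal T(N,n))$.

**4)** The method of Kögel and Findeisen (2011) remains valid if $Q$ in (4) is replaced by $Q_i$. This gives the upper bound $O(Nnp)$.

For the lower bound take the plant (A.6) with $S=0$, $R=I$ and $Q_N=P$. Let $d'=\lfloor n/p\rfloor\le N$. For $\mathbf x=0$, the state $\mathbf z_{a+1}$ contains all $\mathbf v_b$ with $b\ge0$ and $0\le a-b<d'$. So every product of an entry of $\mathbf v_a$ and an entry of such a $\mathbf v_b$ equals $\mathbf z_{a+1}^TZ\mathbf z_{a+1}$ for some symmetric $Z$.

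There are at least $Nd'/2$ such pairs $(a,b)$. They give at least $Nd'p^2/4\ge Nnp/8$ distinct monomials. The affine map $(Q_1,\dots,Q_N)\mapsto H$ therefore has an image of at least this dimension. By the parameter count, almost all positive definite weights require length at least $Nnp/16$. □

### A.4 Proof of Theorem 6

Insert (8) and its adjoint into (7), and diagonalize $\Sigma$ by the unitary Fourier matrix. The computation then consists of a bounded number of vector additions and of products with *elementary factors* $Z$. Such a factor is either a stored matrix with at most $6M$ rows and columns, or a block Fourier matrix.

For a stored matrix, the standard bound for inner products gives the componentwise error $O(\varepsilon M)\,|Z||\mathbf y|$, including the rounding of $Z$, see Higham (2002, Chapter 3). Since $\|\,|Z|\,\|\le\sqrt{6M}\,\|Z\|$, the error has norm $O(\varepsilon M^{3/2})\|Z\|\|\mathbf y\|$.

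For a Fourier matrix we use Bluestein's method. It consists of padding and truncation, two unitary radix-2 transforms of length below $4N$, two unitary diagonal scalings, and one diagonal scaling of norm at most $2\sqrt N$. A radix-2 transform with rounded exact weights has relative error $O(\varepsilon\log2N)$, see Higham (2002, Theorem 24.2). The total relative error is thus $O(\varepsilon\sqrt N\log2N)$.

In both cases the computed product equals $(Z+Z')\mathbf y$ with $\|Z'\|\le\delta\|Z\|$, where $\delta=O(\varepsilon M^{3/2})$. A rounded vector sum is the exact sum multiplied by such a perturbation of the identity. For $c$ large enough, the assumption of the theorem gives $\delta\le1$.

Expanding the computation, we see that $\tilde{\mathbf g}$ is a sum of boundedly many products of boundedly many perturbed factors. Hence $\|\tilde{\mathbf g}-\nabla J\|=O(\delta\beta)$, where $\beta$ is the value obtained from the expanded formula when every factor and every input vector is replaced by its norm.

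By Lemma 2, a matrix $X\in\{K,\Pi,\Pi^*\}$ contributes at most $(N+1)\|X\|$ to this expression. The entry bound gives $\|\Pi\|\le2M$, and so $\|K\|\le5M^2\|H\|$. Also $\|\hat H_{\mathcal I}\|\le\|H\|$ and $\|\hat F_{\mathcal I}\|\le\|F\|$. Therefore

$$\beta\le\big(5(N+1)+4(N+1)^2\big)M^2\|H\|\|\mathbf v\|+2(N+1)M\|F\|\|\mathbf x\| .$$

As $N\le M$, the error is $O(\varepsilon M^{11/2})\,(\|H\|\|\mathbf v\|+\|F\|\|\mathbf x\|)$. Discarding the imaginary part of $\tilde{\mathbf g}$ does not increase it. □
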